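# Separability of dependent sources by non-Gaussianity: a short proof of stationarity and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the separability theorem of Caiafa, Salerno, Proto and Fiumi for blind spectral unmixing. It asserts that a linear conditional expectation between two sources produces a local extremum of the $L^2$ non-Gaussianity (NG) measure. Its published proof assumes differentiation under the integral sign and establishes a stationary point. We obtain stationarity in a few lines, without using a joint density or computing the derivative of any density. The proof holds under a precise form of the original assumption, and also whenever the source has a Lipschitz density and the NG measure is differentiable at the source. We further show that the literal assertion of an extremum is false, even for three abundances with a continuously differentiable density on the simplex. The extremum is recovered under additional smoothness and a non-degeneracy condition.

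*Keywords:* Blind source separation; Dependent component analysis; Linear conditional expectation; Non-Gaussianity; Spectral unmixing

## 0. Introduction

A pixel of a hyperspectral image usually covers several materials, and its spectrum is modeled as a linear mixture of their spectra. Recovering the proportions, or abundances, when those spectra are unknown is a blind source separation problem. Since the abundances add up to one, they fall outside the scope of independent component analysis.

The MaxNG algorithm [1] handles dependent sources by searching for local maxima of an NG measure. To support its use in unmixing, Caiafa, Salerno, Proto and Fiumi [2, Theorem 3] stated that this measure has a local extremum at a source $s_1$ whenever $E[s_0|s_1]$ is linear. They write the probability density function (pdf) of a mixture as an integral of the joint pdf, calculate its two partial derivatives, and show that these cancel along the constraint. Caiafa [3] extended the analysis of the mixture pdf to entropy and absolute moments, and gave conditions for a maximum or a minimum. Moments were also treated by Caiafa and Kuruoglu [4]. The calculation in [2] is the simplest earlier proof for the NG measure that we know, and it is the only one with which we have made a line-by-line comparison.

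A different calculation is customary for contrasts of the form $E[g(z)]$, with $g$ fixed: one differentiates inside the expectation. Hyvärinen and Oja [5] did so for independent sources. For mean independent sources, the corresponding vanishing of mixed moments appears in Ribot, Seigal and Zwiernik [6, Section 2].

In this paper, we reduce the NG measure to that elementary case. One form of the reduction uses test functions. The other completes a square and applies the touching-function argument familiar from envelope theorems [7].

One correction to the statement is unavoidable. The proof in [2] ends with a zero derivative, and we show that the local extremum claimed there need not exist. What we prove is therefore everything that the published argument establishes: parts (I) and (II) of the theorem, and part (III) as stationarity under a regularity condition.

Section 1 fixes the notation. Section 2 states the theorem and compares the proofs. Section 3 examines the passage from stationary points to extrema, and Section 4 concludes. The proofs are collected in the appendices.

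## 1. Dependent sources: the probabilistic model

### 1.1. Notation and basic definitions

Let $s_0,s_1$ be random variables with means $\bar s_i$ and standard deviations $0<\sigma_i<\infty$. We do not require them to be abundances.

- The normalized sources are $u_i=(s_i-\bar s_i)/\sigma_i$, and their correlation is $\rho=E[u_0u_1]$.
- The standard Gaussian pdf is $\Phi$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

The next two definitions are those of [2].

**Definition 1.** The NG measure of a zero-mean, unit-variance variable with pdf $f$ is $\|f-\Phi\|^2$.

**Definition 2.** The source $u_1$ is *separable* from $u_0$ if the NG measure of $\alpha u_0+\beta u_1$, as a function on the ellipse $\alpha^2+\beta^2+2\rho\alpha\beta=1$, has a local maximum or minimum at $(0,1)$.

### 1.2. Unit-variance mixtures

We take $|\rho|<1$, since otherwise every admissible mixture near $(0,1)$ equals $u_1$. The ellipse is parametrized by $\alpha\sqrt{1-\rho^2}=\sin\theta$ and $\beta+\rho\alpha=\cos\theta$. The mixtures then become

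$$
z_\theta=u_1\cos\theta+v\sin\theta,\qquad v=\frac{u_0-\rho u_1}{\sqrt{1-\rho^2}}, \tag{1}
$$

and the source $u_1$ corresponds to $\theta=0$. Whenever the NG measure is involved, we assume that it is finite near this point. That is, $z_\theta$ has a pdf $f_\theta\in L^2$ for small $\theta$. We write $\Gamma(\theta)=\|f_\theta-\Phi\|^2$.

## 2. Stationarity of the NG measure

### 2.1. Regularity conditions

Either one of the following conditions will suffice.

**(A)** As $\theta\to0$, the quotient $(f_\theta-f_0)/\theta$ converges to a function $\dot f$ in $L^1$ on bounded intervals, and $\Gamma'(0)=2\int(f_0-\Phi)\dot f\,dz$.

**(B)** The pdf $f_0$ of $u_1$ is Lipschitz on $\mathbb R$, and $\Gamma'(0)$ exists.

Condition (A) makes precise the two interchanges of derivative and integral that are assumed, without explicit hypotheses, in [2]. Its second half is Eq. (49) of that paper. Its first half follows from the usual justification for differentiating Eq. (43) there, which has the form $f_\theta(z)=\int F(\theta,x,z)\,dx$. Indeed, if $|\partial_\theta F|\le H(x,z)$ with $H$ integrable on every strip $|z|\le R$, then dominated convergence gives the required $L^1$ limit.

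Condition (B) is an alternative that assumes no interchange. Some condition is necessary, because $\Gamma'(0)$ may fail to exist (Section 3.3).

### 2.2. The theorem

**Theorem 3.** *Suppose that $E[s_0|s_1]=as_1+b$. Then:*

(I) *$a=\rho\sigma_0/\sigma_1$ and $b=\bar s_0-\rho\sigma_0\bar s_1/\sigma_1$.*

(II) *$E[u_0|u_1]=\rho u_1$.*

(III) *If (A) or (B) holds, then $\Gamma'(0)=0$.*

**Proof.** Given in Appendix A.

The reason for (III) is that $z_\theta$ leaves $u_1$ with velocity $v$, and $v$ has zero mean given $u_1$. Hence the average $E[g(z_\theta)]$ of a Lipschitz function does not change to first order.

This observation replaces Eqs. (43)–(48) and (50)–(53) of [2]. Those equations comprise the integral formula for the mixture pdf, its derivatives in $\alpha$ and $\beta$, their conversion into derivatives of $f_0(y)E[u_0|u_1=y]$ and $yf_0(y)$, and the final cancellation. The one limit that we take inside an expectation is justified by an explicit bound.

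## 3. Stationary points and local extrema

### 3.1. Linear conditional expectations do not imply separability

Part (III) cannot be strengthened to separability in the sense of Definition 2, even within the abundance model of [2].

**Proposition 4.** *There are positive sources $s_0,s_1,s_2$ with sum one and with the following properties. Each pair has a compactly supported $C^1$ joint pdf, satisfies (A) and (B), and obeys*

$$E[s_l|s_j]=\frac{1-s_j}{2}\qquad(l\ne j).$$

*Nevertheless, no normalized source is separable from any other.*

**Proof.** Given in Appendix B.

### 3.2. A sufficient condition for separability

The next statement is a second-order test of the kind studied in [3,5]. Here it follows directly from the proof of Theorem 3.

**Proposition 5.** *Suppose that $E[s_0|s_1]$ is linear, that $(f_\theta-f_0)/\theta$ converges in $L^2$ as $\theta\to0$, and that $f_0$ is $C^2$ with bounded first and second derivatives. Put $g=f_0-\Phi$. Then*

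$$
\Gamma(\theta)=\Gamma(0)+\kappa\theta^2+o(\theta^2),\qquad \kappa=E\big[v^2g''(u_1)-u_1g'(u_1)\big]. \tag{2}
$$

*In particular, $u_1$ is separable from $u_0$ if $\kappa\neq0$. It is a strict local maximum for $\kappa<0$ and a strict local minimum for $\kappa>0$.*

**Proof.** Given in Appendix C.

### 3.3. An extremum without a derivative

**Example 6.** For three abundances uniformly distributed on the simplex, $E[s_0|s_1]=(1-s_1)/2$ and

$$
\Gamma(\theta)=\Gamma(0)-\frac{2\sqrt6}{27}|\theta|+o(\theta). \tag{3}
$$

The calculation is in Appendix D. The source is a strict local maximum, but $\Gamma$ has a corner there. Thus the regularity assumption cannot simply be omitted, either from Theorem 3(III) or from the argument of [2].

## 4. Conclusion and discussion

Under (A) or (B), a linear conditional expectation makes the NG measure stationary at the source, and the proof requires only the derivative of one expectation. Linearity does not decide whether the source is an extremum. A guarantee that MaxNG can find a given source therefore needs further information, such as $\kappa<0$ in Proposition 5 or a corner as in Example 6. This does not affect the experimental findings of [2].

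## Appendix A. Proof of Theorem 3

(I) and (II). Taking expectations in the hypothesis gives $b=\bar s_0-a\bar s_1$, so $E[u_0|u_1]=(a\sigma_1/\sigma_0)u_1$. Multiplying by $u_1$ and taking expectations gives $\rho=a\sigma_1/\sigma_0$.

(III). By (II), $E[v|u_1]=0$. Hence, for every Lipschitz function $g$,

$$
\frac{d}{d\theta}E[g(z_\theta)]\Big|_{\theta=0}=E[g'(u_1)v]=E\big[g'(u_1)E[v|u_1]\big]=0. \tag{4}
$$

The first equality holds by dominated convergence. The difference quotients are bounded by $\mathrm{Lip}(g)(|u_1|+|v|)$. They converge almost surely, because $g$ is differentiable almost everywhere and $u_1$ has a pdf.

*Under (A),* Eq. (4) says that $\int g\dot f\,dz=0$ for every smooth $g$ with compact support. So $\dot f=0$ almost everywhere, and $\Gamma'(0)=0$.

*Under (B),* take $g=f_0-\Phi$ and expand $\Gamma(\theta)=\|g+(f_\theta-f_0)\|^2$:

$$
\Gamma(\theta)-2E[g(z_\theta)]=\Gamma(0)-2E[g(z_0)]+\|f_\theta-f_0\|^2. \tag{5}
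$$

The left side is differentiable at $\theta=0$ and has a minimum there, so its derivative vanishes. By (4), that derivative is $\Gamma'(0)$. ∎

## Appendix B. Proof of Proposition 4

We perturb a rotation-invariant pdf so that its projections change only to third order at the three source directions.

### B.1. Construction

For an integrable function $F$ on the plane, let $P_\theta F(z)$ be its integral along the line $x\sin\theta+y\cos\theta=z$. If $F$ is radial, $P_\theta F$ does not depend on $\theta$. If $F$ is smooth with compact support, integration by parts against a test function gives the standard rules

$$
P_\theta(\partial_xF)=\sin\theta\,(P_\theta F)',\qquad P_\theta(\partial_yF)=\cos\theta\,(P_\theta F)'. \tag{6}
$$

Let $k$ be the $C^1$ pdf proportional to $(7-x^2-y^2)_+^{3/2}$. Its projection $k_1=P_\theta k$ is proportional to $(7-z^2)_+^2$, and has mean zero and variance one.

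Since $\Phi^{(10)}(0)=-945/\sqrt{2\pi}$, there is $\delta\in(0,1)$ with $\Phi^{(10)}<0$ on $[-\delta,\delta]$. Choose a smooth radial pdf $h$ supported in the disk of radius $\delta$, and put $h_1=P_\theta h$. Define

$$
p=k+\varepsilon\,\partial_y\big(3\partial_x\partial_y^2-\partial_x^3\big)^3h .
$$

The added term has integral zero, and $k$ is bounded away from zero on its support. So $p$ is a $C^1$ pdf for small $\varepsilon>0$.

Let $(X,Y)$ have pdf $p$. By (6) and the identity $\sin3\theta=3\sin\theta\cos^2\theta-\sin^3\theta$, the variable $Z_\theta=X\sin\theta+Y\cos\theta$ has pdf

$$
q_\theta=k_1+\varepsilon\,m(\theta)\,h_1^{(10)},\qquad m(\theta)=\cos\theta\,\sin^3(3\theta). \tag{7}
$$

The function $h_1^{(10)}$ is orthogonal to all polynomials of degree below ten. Every $Z_\theta$ therefore has mean zero and variance one.

For $j=0,1,2$, set

$$\theta_j=\frac{2\pi j}{3},\qquad u_j=Z_{\theta_j},\qquad s_j=\frac{3+u_j}{9}.$$

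Since $\sum_j u_j=0$ and $|u_j|\le\sqrt7<3$, the $s_j$ are positive with sum one. Any two of the $u_j$ form an invertible linear image of $(X,Y)$. Hence they have a compactly supported $C^1$ joint pdf, and their unit-variance mixtures are exactly the $Z_\theta$. Conditions (A) and (B) follow at once from (7).

### B.2. Linearity of the conditional expectations

Put $v_j=Z_{\theta_j+\pi/2}$, so that $Z_{\theta_j+t}=u_j\cos t+v_j\sin t$. Since $m'(\theta_j)=0$, Eq. (7) gives

$$
0=\frac{d}{d\theta}E[e^{i\omega Z_\theta}]\Big|_{\theta=\theta_j}=i\omega\,E[v_je^{i\omega u_j}]\qquad(\omega\in\mathbb R).
$$

Also $E[v_j]=0$. The finite signed measure $S\mapsto E[v_j\mathbf 1_{\{u_j\in S\}}]$ thus has zero Fourier transform, which means that $E[v_j|u_j]=0$. Taking $t=\pm2\pi/3$, we find $E[u_l|u_j]=-u_j/2$ for $l\neq j$. Equivalently, $E[s_l|s_j]=(1-s_j)/2$.

### B.3. Absence of an extremum

By (7),

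$$
\|q_\theta-\Phi\|^2=\|k_1-\Phi\|^2+2\varepsilon C\,m(\theta)+\varepsilon^2m(\theta)^2\|h_1^{(10)}\|^2,
$$

where

$$
C=\int(k_1-\Phi)h_1^{(10)}dz=-\int\Phi^{(10)}h_1\,dz>0 .
$$

Here we integrated by parts and used that $k_1$ is a polynomial of degree four on $[-1,1]$. Since $m(\theta_j+t)=27t^3\cos\theta_j+O(t^4)$,

$$
\|q_{\theta_j+t}-\Phi\|^2-\|q_{\theta_j}-\Phi\|^2=54\,\varepsilon C\,t^3\cos\theta_j+O(t^4).
$$

As $\cos\theta_j\ne0$, this difference changes sign at $t=0$. None of the three sources is a local maximum or minimum. ∎

## Appendix C. Proof of Proposition 5

By (4), the $L^2$ limit of $(f_\theta-f_0)/\theta$ is orthogonal to every smooth function with compact support, so it is zero. Thus $\|f_\theta-f_0\|^2=o(\theta^2)$.

Let $G(\theta)=E[g(z_\theta)]$. Since $g'$ and $g''$ are bounded and continuous, and $u_1,v$ have finite variance, dominated convergence shows that $G$ is $C^2$. We have $G'(0)=0$ by (4), and $G''(0)=\kappa$ by (1). Substituting Taylor's formula for $G$ into (5) gives (2). ∎

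## Appendix D. Calculation for Example 6

Given $s_1$, the source $s_0$ is uniform on $[0,1-s_1]$, which gives the conditional expectation. Each source has mean $1/3$ and variance $1/18$, and $\rho=-1/2$. Hence $(v,u_1)$ is uniform on the triangle with vertices $(\pm\sqrt6,-\sqrt2)$ and $(0,2\sqrt2)$.

For small $\theta$, the pdf $f_\theta$ is therefore triangular, with a base of length

$$L(\theta)=3\sqrt2\cos\theta+\sqrt6\,|\sin\theta|.$$

A triangular pdf with base $L$ has squared norm $4/(3L)$, so

$$
\Gamma(\theta)=\frac{4}{3L(\theta)}-2E[\Phi(z_\theta)]+\|\Phi\|^2 .
$$

Eq. (4) needs neither (A) nor (B), and it shows that the middle term changes by $o(\theta)$. Expanding the first term gives (3). ∎

## References

[1] C.F. Caiafa, A.N. Proto, Separation of statistically dependent sources using an $L^2$-distance non-Gaussianity measure, Signal Processing 86 (2006) 3404–3420.

[2] C.F. Caiafa, E. Salerno, A.N. Proto, L. Fiumi, Blind spectral unmixing by local maximization of non-Gaussianity, Signal Processing 88 (2008) 50–68.

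[3] C.F. Caiafa, On the conditions for valid objective functions in blind separation of independent and dependent sources, EURASIP Journal on Advances in Signal Processing 2012 (2012), Article 255.

[4] C.F. Caiafa, E.E. Kuruoglu, Using generic order moments for separation of dependent sources with linear conditional expectations, in: Proceedings of the European Signal Processing Conference (EUSIPCO), 2013.

[5] A. Hyvärinen, E. Oja, Independent component analysis by general nonlinear Hebbian-like learning rules, Signal Processing 64 (1998) 301–313.

[6] Á. Ribot, A. Seigal, P. Zwiernik, Beyond independent component analysis: identifiability and algorithms, arXiv:2510.07525, 2025.

[7] P. Milgrom, I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002) 583–601.
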